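# The Choice of Generation Function in Simulated Annealing: Exponential Separations and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated Annealing (SA) with an extended neighbourhood draws the Hamming length of each move from a generation function. Yao argued that larger neighbourhoods are better, proposed shrinking them during the run, and asked which generation function is best. This paper studies these questions on $\{0,1\}^n$, with Metropolis acceptance, a random start and moves of length at most $n/2$. Fix $D\ge2$. For every generation function on the lengths $1,\dots,D$, we construct a cost function which it minimizes in $O(n)$ steps. Every fixed generation function whose proportions of these lengths differ by a constant needs $e^{\Omega(n)}$ steps, however the temperature is controlled. The same gap separates shrinking from fixed neighbourhoods, and growing from shrinking ones. We then determine what tuning is worth. To solve all problems that some fixed generation function on $1,\dots,D$ solves in $L$ steps under a given cooling schedule, a single adaptive SA with restarts needs $\Theta(L^{(D+1)/2})$ steps. For shrinking generation functions the answer is $\exp(\Theta(L^{1/3}))$. The cost functions are artificial and take exponentially large values.

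KEYWORDS — Simulated Annealing, Neighbourhood Size, Generation Function, Lower Bounds.

## 1 Introduction

SA [1] searches a configuration space by generating random moves and accepting them with a probability which depends on a temperature. Its user has to choose both the temperatures and the moves. Most of the theory concerns the first choice.

Yao [2] examined the second. He argued that a larger neighbourhood improves the chance of reaching a distant optimum, and gave convergence conditions for an SA whose neighbourhood contracts as it cools. He compared Normal, exponential, Cauchy and other generation functions, and left open which distribution, or combination of distributions, performs best.

This paper shows how far such comparisons can be taken. Its main construction is a cost function which forces SA to follow a given sequence of generation functions on short moves. An SA which follows the sequence finishes in linear time. An SA which does not needs exponential time, even if its temperature is set with full knowledge of the problem.

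Since no fixed generation function is best, the remaining question is how much is lost by not knowing the right one. We answer it with matching upper and lower bounds. For moves of bounded length, the loss is polynomial for fixed neighbourhoods and superpolynomial for shrinking ones.

Section 2 reviews the model and earlier results. Section 3 constructs and analyzes a ridge landscape. Section 4 derives the separation theorem and its corollaries. Section 5 treats SA without prior knowledge of the generation function. Section 6 concludes.

## 2 A Brief Review of Simulated Annealing with Extended Neighbourhoods

A *landscape* is a cost function $c$ on $S=\{0,1\}^n$. The initial configuration $X_0$ is uniform. Step $t$ has a length $d_t\in\{1,\dots,n/2\}$ and a temperature $T_t\in[0,\infty]$. A candidate $Y_t$ is generated by flipping a uniformly chosen set of $d_t$ bits of $X_t$. It is accepted if $c_{Y_t}\le c_{X_t}$, and otherwise with probability

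$$\exp\left(-\frac{c_{Y_t}-c_{X_t}}{T_t}\right).\tag{1}$$

A run *succeeds* when it generates, or starts at, a global minimum.

An *adaptive SA* chooses $d_t$ and $T_t$ by any randomized rule based on the past. It may also spend a step on a *restart*, which generates and accepts a uniform configuration. It *uses* the generation functions $\nu_t$ if, whenever it has decided not to restart, it draws $d_t$ from $\nu_t$ independently of the past. The sequence $(\nu_t)$ is *fixed* if it is constant, and *shrinking* if

$$\nu_t(j)\,\nu_s(i)\le\nu_t(i)\,\nu_s(j)\qquad(s<t,\ i<j).\tag{2}$$

Standard SA (SSA) has $\nu(1)=1$. The neighbourhood of radius $m$ has $\nu(d)\propto\binom nd$ for $d\le m$. The Normal, exponential and Cauchy functions of [2] satisfy (2) when their width decreases.

Theorem 3.1 of [2] asserts that radius $m\ge2$ gives a higher probability of reaching a global minimum than SSA. Its proof compares the algorithms along a path, for a number of steps equal to the length of that path.

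Later work has given several separations. Wegener [3] showed that cooling can beat every fixed temperature on a natural problem. Chen et al. [4] proved lower bounds for single-vertex moves on independent sets under arbitrary cooling. The closest results concern the elitist (1+1) evolutionary algorithm. Jansen and Wegener [5] separated one cyclic schedule of mutation rates from static rates (see also [6]), and Kelley [7] showed that optimal mutation rates are dense in $[0,1]$. Those results vary a single parameter and allow no uphill moves. Theorem 4.1 below covers every sequence of distributions on $\{1,\dots,D\}$ and every temperature control.

On the positive side, one heavy-tailed mutation operator is nearly as good as the best mutation rate on all jump functions [8], and cooling schedules can be learned from sample instances [9]. Section 5 determines the worst-case loss over all landscapes when the generation function is unknown. We know of no earlier tight bound on this loss.

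## 3 Analysis of a Ridge Landscape

The landscape has a ridge on which $D$ counters advance at rates determined by the move lengths. Walls protect only a chosen part of the ridge. Elsewhere SA falls into a large flat region from which it is unlikely to return. The idea of letting a race between parts of a string decide success is familiar from evolutionary algorithms [10].

### 3.1 Preliminaries

The integer $D\ge2$ is fixed. The symbols $C$ and $\kappa$ denote large and small positive constants depending only on $D$, whose values may change. The dimension $n$ is a large multiple of such a constant, so that the sizes below are integers. We write $\|\cdot\|$ for the $\ell_1$ norm and $e_d$ for the unit vectors of $\mathbb R^D$.

We use two results of Hoeffding [11]. First, a martingale $(W_k)$ with $W_0=0$ and increments bounded by $K$ satisfies

$$Prob\Big\{\max_{k\le m}|W_k|\ge u\Big\}\le2e^{-u^2/(2K^2m)}.\tag{3}$$

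Second, the mean of a convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement.

### 3.2 Construction

Split the bits into a block $B_0$ of size $n/2$ and blocks $B_1,\dots,B_D$ of size $n/(2D)$. Let $b_j$ be the number of ones in $B_j$. Put

$$z_j=\frac{b_j}{n}-\frac1{4D}\quad(1\le j\le D),\qquad h(z)=\sum_{j=1}^Dz_j,\qquad U=\Big\{z:\|z\|\le\frac1{8D}\Big\}.$$

Choose an integer $d_0>D$, then a rational $\theta\in(0,1/20]$, and then $\lambda\in(1,2^\theta]$, so that

$$0.95^{d_0}+2^D\,0.9^{d_0}\le1,\qquad\lambda^{d_0}\Big(1-\tfrac12\,3^{-d_0}+2\theta d_02^{d_0}\Big)\le1.\tag{4}$$

Note that $\lambda<1.05$. The landscape depends on a number $\varepsilon\in[n^{-1/2},\delta]$, where the constant $\delta$ is chosen below, and on a set $\Omega$ with $\{\|z\|\le\varepsilon\}\subseteq\Omega\subseteq U$. A configuration receives the rank $r$ in the first row that applies.

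| Region | Condition | Rank |
|---|---|---|
| ridge | $b_0=\theta n$, and $j$ divides $b_j$ for $1\le j\le D$ | $n+b_1+\dots+b_D$ |
| funnel | $b_0>\theta n$ and $\lVert z\rVert\le\varepsilon$ | $n-b_0$ |
| wall | $b_0<\theta n$, or both $z\in\Omega$ and $b_0\le\theta n+D$ | $0$ |
| sea | otherwise | $2n$ |

The cost is

$$c_X=-2^{\,n\,r(X)}.\tag{5}$$

Thus walls are highest and the sea is lowest. Later a subset of the ridge, the *goal*, will receive rank $2n+1$. Runs with and without a goal coincide until a goal configuration is generated, so this section has no goal.

Formula (5) makes all uphill moves from a configuration almost equally acceptable. Put $x=2^{nr(X_t)}/T_t$. Each is accepted with probability between $e^{-x}$ and $e^{-x(1-2^{-n})}$, and these differ by at most $2^{-n}xe^{-x/2}\le2^{-n}$. Up to an error $N2^{-n}$ over $N$ steps, we may therefore toss a coin of bias $e^{-x}$ before generating the candidate. On heads the step is *free* and accepts every candidate. On tails it is *greedy* and rejects exactly the uphill candidates. All lower bounds use this version. A restart is treated as a free step with $d_t=n$.

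Call step $t$ *regular* if it is greedy, $d_t\le D$, $X_t$ is on the ridge and $z(X_t)\in\Omega$. Let $\xi_t=n(z(Y_t)-z(X_t))$ if the step is regular and accepts a ridge candidate. Let $\xi_t=0$ otherwise.

Up to $O(1/n)$, the $d\le D$ flips of a regular step are independent. Each hits a zero or a one of $B_0$ with probability $\frac12-\theta$ or $\theta$, and a zero or a one of $B_j$ with probability $\frac1{4D}\mp z_j$. Hence the conditional mean of $\xi_t$ in a regular step is

$$M(z(X_t))\,e_{d_t}+O(1/n),\tag{6}$$

where the $D\times D$ matrix $M$ has polynomial entries.

On the ridge $b_j$ changes only by multiples of $j$. Therefore $M_{jd}=0$ for $j>d$, and $M_{dd}=d(\frac1{4D}-z_d)^d$. Also $h(\xi_t)\ge0$ always. It follows that on $U$ the inverse $M^{-1}$ is bounded and Lipschitz, and each column sum of $M$ is at least $\kappa_0=(8D)^{-D}$.

Let $\Phi(v)$ be the solution at time 1 of $\dot z=M(z)v$, $z(0)=0$. Its derivative at $v=0$ is the invertible matrix $M(0)$. So we can fix a positive rational $\delta\le1/(16D^2)$ with

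$$\|\Phi(v)-\Phi(v')\|\ge\kappa\|v-v'\|\qquad(\|v\|,\|v'\|\le\delta).\tag{7}$$

A *key* is a sequence $\mu_1,\dots,\mu_{\delta n}$ of distributions on $\{1,\dots,D\}$. Its *curve* is defined by

$$\dot\gamma(s)=M(\gamma(s))\,\mu_{\lceil sn\rceil},\qquad\gamma(0)=0,\qquad0\le s\le\delta.\tag{8}$$

The curve has speed at most $D$, so its $\varepsilon$-neighbourhood lies in $U$. Moreover, $h(\gamma(s))$ increases at rate at least $\kappa_0$.

### 3.3 Behaviour of SA on the landscape

**Lemma 3.1** *Let $\Omega$ contain the $\varepsilon$-neighbourhood of the curve of a key. There is $t_0\le Cn$ with the following property. Let SA, at temperatures at most 1 and without restarts, use $\mu_1$ for $t_0$ steps and then use the key. If $n^{-1/2}\le\eta\le\varepsilon/2$, then with probability at least $1-Ce^{-\kappa\eta^2n}$,*

$$\|z(X_{t_0+k})-\gamma(k/n)\|\le\eta\qquad(0\le k\le\delta n),$$

*and $X_{t_0+k}$ is on the ridge for $\eta n\le k\le\delta n$.*

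*Proof:* We use the differential equation method [12]. An uphill move is accepted with probability at most $\exp(1-2^n)$, so we may assume that none is. Let $u$ be a small constant multiple of $\eta n$. Each estimate below fails with probability at most $Ce^{-\kappa u^2/n}$.

Initially $|b_0-n/4|\le u$ and $\|z\|\le u/n$. While $b_0>\theta n+D$ and $\|z\|\le\varepsilon/2$, all candidates are in the funnel. They are accepted exactly when $b_0$ does not increase. The mean change of $b_0$ is $-v(b_0/n)+O(1/n)$, where $v$ is a polynomial with bounded coefficients and $v\ge\kappa$ on $[\theta,1/2]$.

Put $V(x)=\int_\theta^xdy/v(y)$ and $t_0=\lceil nV(1/4)\rceil$. The process $nV(b_0/n)+t$ has bounded increments with conditional means $O(1/n)$. Acceptance depends only on the flips in $B_0$, so the mean change of $nz$ is $O(\|z\|)$. By (3) and Gronwall's inequality, SA reaches $b_0\le\theta n+D$ at time $t_0+O(u)$, with $\|z\|=O(u/n)$ throughout.

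From there, a bounded number of moves can correct the residues of $b_2,\dots,b_D$ and then lower $b_0$ to $\theta n$. Each makes one required flip and puts its other flips in $B_1$, which has probability at least $\kappa$ for every length up to $D$. So SA reaches the ridge within $u$ more steps. At some deterministic time $t_0+O(u)$ it is therefore on the ridge, within $O(u/n)$ of the corresponding point of the curve.

While SA stays within $\varepsilon/2$ of the curve, every candidate off the ridge is in a wall or the funnel, and is rejected. Thus (6) describes the actual motion. Applying (3) and Gronwall's inequality to its difference from (8) bounds that difference by $O(u/n)\le\eta$. Q.E.D.

We next show that an adaptive SA cannot make much use of other kinds of step. The *fault* of step $t$ is $0$ if the step is regular, or if $d_t>D$ and the candidate is rejected. Otherwise it is $d_t$. Call a configuration *central* if $\|z\|\le2\varepsilon$. Let $F_t$ be the total fault from the last central configuration up to $X_t$, capped at $n$. If there has been no central configuration, put $F_t=n$.

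**Lemma 3.2** *Let $1\le g\le\varepsilon n$. For every adaptive SA, with probability at least $1-CN^2\lambda^{-g}$, every step $t<N$ whose candidate is on the ridge satisfies $F_t+d_t<g$.*

*Proof:* Define

$$H_t=2^{\theta n-b_0(X_t)}\lambda^{F_t},\qquad Z_t=2^{\theta n-b_0(Y_t)}\lambda^{\min\{n,F_t+d_t\}}.$$

If the candidate is accepted, then $H_{t+1}\le Z_t$. Let $E_t$ denote expectation given the past, the length $d=d_t$ and the coin. We claim that

$$E_tZ_t\le H_t+1,\qquad E_tH_{t+1}\le(1+0.95^{\varepsilon n})H_t+C.\tag{9}$$

For a uniform configuration, $2^{-b_0}$ has mean $(3/4)^{n/2}\le2^{-2\theta n}$. Since $\lambda\le2^\theta$, this proves (9) for restarts and gives $EH_0\le1$.

For other steps put $y=b_0(X_t)/n$ and $\Delta=b_0(Y_t)-b_0(X_t)$. Comparison with sampling with replacement gives

$$E_t2^{-\Delta}\le\Big(\frac34+\frac{3y}2\Big)^d.\tag{10}$$

Suppose $y>2\theta$. Then $E_t2^{-b_0(Y_t)}\le2^{-2\theta n}$. This is immediate from (10) if $y\le1/6$. If $1/6<y\le1/2$, then $d\le n/2$ gives the bound

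$$\exp\big(n(-y\ln2+3y/4-1/8)\big)\le e^{-0.09n}\le2^{-2\theta n}.$$

Hence $E_tZ_t\le1$. A rejection gives $H_{t+1}\le1$, so (9) holds.

Now suppose $y\le2\theta$. By (10), $E_t2^{-\Delta}\le0.9^d$ and $E_tZ_t\le0.95^dH_t$. This proves (9) for free steps and for steps from a wall, since these accept every candidate. In all other cases $b_0(X_t)\ge\theta n$. If $X_t$ is central, then $H_t\le1$ and $E_tH_{t+1}\le1+\lambda^D$.

There remain greedy steps from a non-central configuration on the ridge or in the sea.

(i) *The step is regular.* It has no fault and cannot lower $b_0$, so $H_{t+1}\le H_t$.

(ii) *$d>\varepsilon n$.* A rejection leaves $H$ unchanged, so $E_tH_{t+1}\le(1+0.95^d)H_t$.

(iii) *$d_0\le d\le\varepsilon n$.* The candidate cannot be in the funnel. If $\Delta>D$, it is in the sea and is accepted. By Markov's inequality, rejection has probability at most $2^D0.9^d$. The first inequality of (4) gives $E_tH_{t+1}\le H_t$.

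(iv) *$d<d_0$ and the step is not regular.* With probability at least $3^{-d_0}$, all flipped bits are zeros of $B_0$. Such a candidate is in the sea. Indeed, it could be a wall only if $z\in\Omega$ and $b_0(X_t)+d\le\theta n+D$, and then the step would be regular. So it is accepted, and $2^{-b_0}$ is at least halved. On the other hand, $2^{-b_0}$ can increase only if a one of $B_0$ is flipped. This has probability at most $2\theta d_0$, and the increase is by a factor at most $2^{d_0}$. The second inequality of (4) gives $E_tH_{t+1}\le H_t$.

This proves (9). For $N\le0.95^{-\varepsilon n}$ it follows that $EZ_t\le CN$ for all $t<N$. A ridge candidate with $F_t+d_t\ge g$ has $Z_t\ge\lambda^g$, so Markov's inequality and a union bound give the result. For larger $N$ the statement is trivial. Q.E.D.

A regular step has displacement $\xi_t/n$ unless it falls into the sea. After a fall, returning to the ridge costs at least one fault. Hence any stretch of steps with total fault at most $g$, where $g\ge1$, satisfies

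$$\sum_t\big\|n\big(z(X_{t+1})-z(X_t)\big)-\xi_t\big\|\le Cg.\tag{11}$$

## 4 Landscapes Which Prescribe the Generation Function

The *trace* of a run is its sequence of lengths $d_t$, whether or not the moves were accepted, with the entries larger than $D$ deleted. The run *imitates* a key with error $\rho$ if its trace has $K=\lceil(\delta-\rho)n\rceil$ consecutive entries $d'_1,\dots,d'_K$ such that

$$\Big\|\sum_{i=1}^k(e_{d'_i}-\mu_i)\Big\|\le\rho n\qquad(1\le k\le K).\tag{12}$$

**Theorem 4.1** *For every key and every $\rho\in[Cn^{-1/2},\kappa]$, there is a landscape with integer costs of $O(n^2)$ bits such that:*

*(a) the SA of Lemma 3.1 succeeds within $Cn$ steps with probability at least $1-Ce^{-\kappa\rho^2n}$;*

*(b) for every adaptive SA and every $N$, the probability that its first $N$ steps succeed without imitating the key with error $\rho$ is at most $CN^2e^{-\kappa\rho^2n}$.*

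*Proof:* Let $\varepsilon$ be a small constant multiple of $\rho$, and let $\Omega$ be the $\varepsilon$-neighbourhood of the curve. The goal consists of the ridge configurations with $\|z-\gamma(\delta)\|\le\varepsilon$. Lemma 3.1 with $\eta=\varepsilon/2$ gives (a).

For (b) we construct a function of $z$ which counts the lengths used. Let $s(z)\in[0,\delta]$ minimize $|h(\gamma(s))-h(z)|$. This function is Lipschitz, since $h(\gamma(s))$ increases at rate at least $\kappa_0$. Put

$$A(s)=\int_0^s\mu_{\lceil xn\rceil}\,dx,\qquad W(s)=M(\gamma(s))^{-1},$$

$$\Psi(z)=A(s(z))+W(s(z))\big(z-\gamma(s(z))\big).$$

Then $\Psi(0)=0$, and $\Psi$ is Lipschitz on the range of $z$. If $z$ is within $2\varepsilon$ of the curve, then $z-\gamma(s(z))=O(\varepsilon)$, and so

$$\Psi(z)=A(s(z))+O(\varepsilon).\tag{13}$$

Let $z\in\Omega$ and $\|z'-z\|\le D/n$, and write $s=s(z)$, $s'=s(z')$. By (8), $A(s')-A(s)=W(s)(\gamma(s')-\gamma(s))+O(n^{-2})$. Therefore

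$$\begin{aligned}\Psi(z')-\Psi(z)&=W(s)(z'-z)+\big(W(s')-W(s)\big)\big(z'-\gamma(s')\big)+O(n^{-2})\\&=M(z)^{-1}(z'-z)+O(\varepsilon/n).\end{aligned}\tag{14}$$

Regularity is decided before the candidate is drawn. By (6), along the subsequence of regular steps, the vectors $M(z(X_t))^{-1}\xi_t-e_{d_t}$ are bounded martingale differences up to errors $O(1/n)$. By (3), with probability at least $1-CNe^{-\kappa\varepsilon^2n}$, every sum of at most $n$ consecutive ones has norm $O(\varepsilon n)$. Assume this event, the event of Lemma 3.2 with $g=\varepsilon n$, and that $X_0$ is not on the ridge. The total probability of failure is within the bound in (b).

Suppose step $t^*<N$ generates a goal configuration. By Lemma 3.2, there is a last central time $\sigma\le t^*$, and the total fault in $[\sigma,t^*)$ is below $\varepsilon n$. Also $z(X_{t^*})$ is within $2\varepsilon$ of $\gamma(\delta)$.

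Let $\sigma\le t\le t^*$, and suppose that $[\sigma,t)$ contains $k\le n$ regular steps. Let $Q_k$ be the sum of the vectors $e_d$ over their lengths. Summing (14), and using (11) for the other displacements, gives

$$n\Psi(z(X_t))=Q_k+O(\varepsilon n).$$

If step $t$ is regular, or if $t=t^*$, then (13) applies and

$$Q_k=nA(s(z(X_t)))+O(\varepsilon n).\tag{15}$$

Adding the coordinates in (15) gives $k/n=s(z(X_t))+O(\varepsilon)$. Since $s\le\delta$, the count $k$ never reaches $n$. Taking $t=t^*$ shows that it reaches $\delta n-O(\varepsilon n)$. Substituting back into (15) gives $Q_k=\sum_{i\le k}\mu_i+O(\varepsilon n)$ for all these $k\le\delta n$.

Every other trace entry in $[\sigma,t^*)$ has positive fault, so there are fewer than $\varepsilon n$ of them. Thus (12) holds if $\varepsilon/\rho$ is small enough. Q.E.D.

Say that a family of algorithms *fails exponentially* if, for some constant $\beta>0$, each member succeeds within $e^{\beta n}$ steps with probability at most $e^{-\beta n}$. In the following corollaries the failing algorithms may use arbitrary adaptive temperatures and restarts. The successful algorithm takes $O(n)$ steps with probability $1-e^{-\Omega(n)}$.

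**Corollary 4.1** *Let $\mu$ be a distribution on $\{1,\dots,D\}$ and let $\alpha>0$ be a constant. There is a landscape on which the fixed generation function $\mu$ succeeds, while every fixed $\nu$ fails exponentially unless its conditional distribution on $\{1,\dots,D\}$ exists and is within $\alpha$ of $\mu$.*

*Proof:* Take the constant key $\mu$ and a small constant $\rho$ with $\rho/(\delta-\rho)\le\alpha/2$. The trace of $\nu$ is empty or has independent entries from the conditional distribution. If that distribution is more than $\alpha$ from $\mu$, then (3) bounds the probability of imitation by $CNe^{-\Omega(n)}$. Q.E.D.

In particular, take two of the generation functions in [2], with constant widths and maximum length $D$. If they differ, each is exponentially faster than the other on some landscape.

**Corollary 4.2** *There are landscapes on which, respectively:*

*(a) SSA succeeds, and every SA whose neighbourhood radius stays in $[2,n/2]$ fails exponentially;*

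*(b) a shrinking Normal generation function succeeds, and every fixed generation function fails exponentially;*

*(c) a growing Normal generation function succeeds, and every shrinking sequence of generation functions fails exponentially.*

*Proof:* Take $D=2$ and a small constant $\rho$. A trace entry produced at time $t$ equals 2 with conditional probability $\pi_t=\nu_t(2)/(\nu_t(1)+\nu_t(2))$. By (3), except with probability $CNe^{-\Omega(n)}$, the number of twos in every block of at most $n$ entries is within $\rho n$ of the corresponding sum of the $\pi_t$.

For (a), take the key with $\mu_i(1)=1$. Imitation allows only $O(\rho n)$ twos, whereas every radius at least 2 gives $\pi_t\ge1/2$.

For (b), let $\mu_i(2)$ be $1/3$ on the first half of the key and $1/6$ on the second. Both values arise from Normal functions with maximum length 2. Imitation requires two blocks of equal length whose counts of twos differ by $\delta n/12-O(\rho n)$. This is impossible when $\pi_t$ is constant.

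For (c), exchange the halves. The later block must now have the larger count by the same margin. This is impossible because $\pi_t$ is nonincreasing by (2). Q.E.D.

Part (a) shows that the comparison in Theorem 3.1 of [2] cannot be extended to running times, even with a subexponential loss.

## 5 Simulated Annealing without Prior Knowledge of the Generation Function

Fix a cooling schedule with all $T_t\le1$. Let $\mathcal F(L)$ be the class of landscapes, of any dimension $n\ge2D$, on which some fixed generation function on $\{1,\dots,D\}$ succeeds within $L$ steps with probability at least $1/2$, under that schedule and without restarts. Define $\mathcal S(L)$ in the same way for shrinking sequences on $\{1,\dots,D\}$.

Let $N_{\mathcal F}(L)$ be the least $N$ such that a single adaptive SA succeeds within $N$ steps with probability at least $1/2$ on every landscape in $\mathcal F(L)$. This SA knows $n$, $D$ and $L$, and sees the configurations it generates and their costs. Define $N_{\mathcal S}(L)$ likewise.

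**Theorem 5.1** *For fixed $D\ge2$, as $L\to\infty$,*

$$N_{\mathcal F}(L)=\Theta\big(L^{(D+1)/2}\big),\qquad N_{\mathcal S}(L)=\exp\big(\Theta(L^{1/3})\big).$$

*The lower bounds hold in dimensions $n=\Theta(L)$ and $n=\Theta(L^3)$ respectively. The second holds for every algorithm which accesses the landscape only by evaluating costs.*

The exponents correspond to those of universal coding [13] and online isotonic regression [14]. The upper bounds use the covering argument familiar from those subjects. The lower bounds show that a landscape can exploit essentially all the statistical information in the move lengths. We prove the three parts in turn.

### 5.1 The upper bounds

We need the following consequence of Theorem 2.7.5 in [15].

**Proposition 5.1** *For $0<\eta<1$ there is a set of at most $e^{C/\eta}$ sequences in $[0,1]^L$ with this property: for every monotone $f\in[0,1]^L$, some member $u$ satisfies $u\ge f$ and $\sum_t(u_t-f_t)^2\le\eta^2L$.*

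*Proof of the upper bounds:* Describe a distribution on $\{1,\dots,D\}$ by the numbers $q_i=Prob\{d>i\mid d\ge i\}$ for $i<D$, with $q_i=0$ if the condition has probability zero. A length is then a function of $D-1$ independent coins with these biases. Summing (2) over $j>i$ shows that each $q_i$ is nonincreasing along a shrinking sequence.

Suppose $\sqrt q\le u\le1$ and $\sqrt{1-q}\le v\le1$, and put $\tilde q=u^2/(u^2+v^2)$. Then $q\le2\tilde q$ and $1-q\le2(1-\tilde q)$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\begin{aligned}KL(q\,\|\,\tilde q)&\le6\big[(\sqrt q-\sqrt{\tilde q})^2+(\sqrt{1-q}-\sqrt{1-\tilde q})^2\big]\\&\le6\big[(\sqrt q-u)^2+(\sqrt{1-q}-v)^2\big].\end{aligned}\tag{16}$$

The second step holds because projection onto the unit disc is a contraction.

Suppose we replace the sequence of lengths by one at total relative entropy at most $J$. By the data processing inequality, a success probability of at least $1/2$ becomes some $p$ with $\frac12\ln(1/p)-\ln2\le J$. Thus $p\ge e^{-2J}/4$.

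For fixed generation functions, round $\sqrt{q_i}$ and $\sqrt{1-q_i}$ up to multiples of $1/\lceil\sqrt L\rceil$. One is increasing in $q_i$ and the other decreasing, so there are $O(\sqrt L)$ possible pairs for each $i$. This gives a list of $O(L^{(D-1)/2})$ generation functions with $J=O(1)$.

For shrinking sequences, apply Proposition 5.1 with $\eta=L^{-1/3}$ to each $\sqrt{q_i}$ and $\sqrt{1-q_i}$. This gives a list of $\exp(O(L^{1/3}))$ sequences with $J=O(L^{1/3})$.

In either case, run each member of the list $\lceil4e^{2J}\rceil$ times for $L$ steps, restarting both the configuration and the cooling schedule. The success probability is at least $1-e^{-1}$. Q.E.D.

### 5.2 The lower bound for fixed generation functions

*Proof:* Use the landscape of Section 3 with $\Omega=U$ and $\varepsilon=h^*/4$, where $h^*=\kappa_0\delta/2$. Take $n=\Theta(L)$ small enough that the run in Lemma 3.1 has at most $L$ steps.

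The curve of a constant key $\mu$ is $\Phi(s\mu)$. It reaches $h=h^*$ at a time $s_\mu\in[h^*/D,\delta/2]$ and a point $z_\mu$. Since $|s-s'|\le\|s\mu-s'\mu'\|$, we have $s\|\mu-\mu'\|\le2\|s\mu-s'\mu'\|$. Hence (7) gives

$$\|z_\mu-z_{\mu'}\|\ge\kappa\|\mu-\mu'\|.\tag{17}$$

Let $G_\mu$ consist of the ridge configurations with

$$h^*\le h(z)<h^*+D/n,\qquad\|z-z_\mu\|\le C_1n^{-1/2}.$$

Apply Lemma 3.1 with $\eta$ a large constant multiple of $n^{-1/2}$, and then choose the constant $C_1$ large. With probability at least $1/2$, the SA using $\mu$ is in $G_\mu$ when it first has $h\ge h^*$ after time $t_0$. So the landscape with goal $G_\mu$ belongs to $\mathcal F(L)$. By (17), we can select $K\ge\kappa n^{(D-1)/2}$ keys whose goals are at least $n^{-1/2}$ apart in $z$.

Run any adaptive SA for $N\le n^D$ steps on the landscape without a goal. Put $g=n^{1/4}$. With probability $1-o(1)$, the start is off the ridge and the conclusion of Lemma 3.2 holds. By (3) and (6), we may also assume that every $\lceil\sqrt n/(2D)\rceil$ consecutive regular steps have $\sum h(\xi_t)\ge\kappa\sqrt n$.

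Divide the run into excursions at its central configurations. An excursion which generates a point of a selected goal must raise $h$ from at most $h^*/2$ to at least $h^*-g/n$, with total fault below $g$. It therefore lasts at least $\kappa n$ steps.

No excursion generates points of two selected goals. If it did so at steps $t<t'$, then $X_t$ and $X_{t'}$ would be within $g$ flips of those goals. There would be at least $(\sqrt n-3g)/D$ regular steps between them. By (11), $nh$ would rise by at least $\kappa\sqrt n-Cg$. But all goals have the same value of $nh$ up to $D$, so it can rise by at most $D+2g$.

Thus, with probability $1-o(1)$, the run meets at most $CN/n$ selected goals. Some goal is met with probability at most $CN/(nK)+o(1)$. Success with probability $1/2$ on the landscape with that goal requires $N\ge\kappa nK=\Omega(L^{(D+1)/2})$. Q.E.D.

### 5.3 The lower bound for shrinking generation functions

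Here we build a landscape on which SA records its own generation functions in a memory. Only lengths 1 and 2 are needed.

*Proof:* Let $R$ be a large absolute integer constant. Implied constants are independent of $R$ until the last paragraph. Put

$$w=Rm,\qquad\ell=256mw,\qquad\tau=4\ell,$$

where $m$ is the largest multiple of $2R$ with $(m+2)\tau\le L$. Let $n$ be the least multiple of $72m$ above $L^3$.

*The landscape.* Split the bits into four parts:

- a clock of $n/2$ bits, with $a$ ones;
- an idle block of $n/4$ bits;
- a counter of $n/8$ bits, with $b$ ones;
- $9m$ memory blocks of $n/(72m)$ bits each.

The parities of the memory blocks form $m$ cells of nine bits. Encode each of $0,\dots,7$ by repeating its three binary digits three times. Distinct codewords differ in at least three places.

The *active* cell has index $\lfloor a/\ell\rfloor\bmod m$. The *target* is the codeword of $\lfloor b/w\rfloor\bmod8$. A configuration is *valid* if $b$ is even, all inactive cells are codewords, and the active cell is

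- arbitrary, when $a\bmod\ell\in\{0,1\}$;
- the target, when $a\bmod\ell\in\{2,3\}$;
- a codeword, otherwise.

Valid configurations have rank $9m+2+a+b$. Invalid ones have rank $9m+1$ minus the number of odd parities among the counter and the memory blocks. Costs are given by (5), so we may assume that SA accepts no uphill move.

Once the configuration is valid, it stays valid, and $a$ and $b$ never decrease. The clock cannot skip the residues $\{2,3\}$. Each time it enters them, the target is stored in the active cell. It remains there until that cell is active again.

*The generation functions.* For $\omega\in\{0,1\}^{m/R}$ put $k_j=m-2j+\omega_j$. During steps $[(j-1)R\tau,jR\tau)$, use length 2 with probability $p_t=k_j/(2m)$ and length 1 otherwise. Keep the last value afterwards. This sequence is shrinking, and $p_t\le1/2$.

With probability $1-o(1)$, the numbers $a$ and $b$ stay within $n^{0.6}$ of their initial means for $L$ steps. Up to a further error $O(Ln^{-0.4})=o(1)$, we may assume that flips choose their blocks independently, in proportion to size, and that clock and counter flips hit a zero with probability $1/2$.

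While the configuration is invalid, the number of odd parities does not increase. Each is corrected with probability at least $1/(144m)$ per step. The initial residue $a\bmod\ell$ is asymptotically uniform. Hence, with probability $1-o(1)$, SA becomes valid within $m^{3/2}$ steps, before meeting the *gate* $a\bmod\ell\in\{-1,0,1,2,3\}$. We condition on such a start.

Outside the gate, the mean increase of $a$ is $1/4$ for length 1. For length 2 it is $2(\frac14)^2+2\cdot\frac14\cdot\frac14=\frac14$ as well; the two terms come from two clock zeros, and from one clock zero with one idle bit. The mean increase of $b$ is $2p_t(\frac1{16})^2=p_t/128$.

Each passage through the gate takes $O(m)$ expected steps. To see this, note that the target changes at most once in $18m+5$ steps. Suppose the active cell differs from the target at residue 0 or 1. Each step proposes a correcting single flip with probability at least $1/(144m)$, and touches the cell with probability at most $1/(4m)$. So, with probability bounded below, a correction occurs within $m$ steps and before any other change to the cell. At most 18 corrections and five single flips of clock zeros complete the passage. Thus every $18m+5$ steps complete it with probability bounded below.

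*Reading the memory.* Let $t_1<\dots<t_m$ be the successive times at which the clock enters the residues $\{2,3\}$. Put

$$E_i=|t_{i+1}-t_i-\tau|+\Big|b(X_{t_{i+1}})-b(X_{t_i})-\sum_{t_i\le t<t_{i+1}}\frac{p_t}{128}\Big|.$$

Between $t_i$ and $t_{i+1}$ the clock gains $\ell+O(1)$, and an expected $O(m)$ steps are spent in the gate. Optional stopping shows that the interval has mean length $\tau+O(m)$. The martingale parts of $a$ and $b$ therefore have variance $O(\tau)$ over it. Consequently $E_i$ has mean $O(m+\sqrt\tau)=O(wR^{-1/2})$. The same estimate applies to the clock before $t_1$. For large $R$, Markov's inequality shows that with probability at least $3/4$,

$$t_1\le2\tau,\qquad\sum_{i<m}E_i\le mwR^{-1/4}.\tag{18}$$

Under (18), $|t_i-i\tau|\le2\tau$ for all $i$, so $t_m\le L$. For all but $4m/R+mR^{-1/4}$ indices $i$, we have $E_i<w$, and $[t_i,t_{i+1})$ uses only the value $k_j$ with $j=\lceil i/R\rceil$. For these indices, the increase of $b$ differs from $k_j\tau/(256m)=4k_jw$ by less than $w$. The difference of the two stored values, modulo 8, is then in $\{7,0,1\}$ if $\omega_j=0$ and in $\{3,4,5\}$ if $\omega_j=1$.

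When all cells are codewords, define the *reading* of the memory to be the cyclic word of $m$ bits which has a zero exactly where consecutive cells differ by 7, 0 or 1. Let $\hat\omega$ be $\omega$ with each bit repeated $R$ times. Let $G_\omega$ consist of the configurations whose reading is within Hamming distance $m/10$ of a cyclic shift of $\hat\omega$. For large $R$, (18) implies $X_{t_m}\in G_\omega$. Giving $G_\omega$ a rank above all others therefore produces a landscape in $\mathcal S(L)$.

*Counting.* Fix a word of $m$ bits. Any two $\omega$ for which $\hat\omega$ is within $m/5$ of this word differ in at most $2/5$ of their places. By (3), there are at most $2^{m/R}e^{-m/(50R)}$ of them. Greedy selection, excluding all $m$ shifts each time, gives at least $K=e^{m/(50R)}/m$ words $\omega$ whose goals are pairwise disjoint.

On the landscape without a goal, $N$ evaluations meet at most $N$ of these goals. So any algorithm has success probability at most $N/K$ on one of the corresponding landscapes. Since $R$ is constant, $m=\Theta(L^{1/3})$, and success with probability $1/2$ requires $N\ge\exp(\Omega(L^{1/3}))$. Q.E.D.

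## 6 Conclusion

On the hypercube, neither enlarging the neighbourhood nor shrinking it during the run is safe in general. Each can turn a linear running time into an exponential one, and no control of the temperature repairs the damage. Every fixed generation function with moves of bounded length is, on some landscape, exponentially better than all fixed ones with noticeably different proportions of short moves.

Yao's question nevertheless has a worst-case answer. For moves of length at most $D$, restarting over a grid of generation functions solves in $O(L^{(D+1)/2})$ steps whatever the best fixed function solves in $L$ steps. Adapting lengths and temperatures to the search improves this by at most a constant factor. The best shrinking neighbourhood is much harder to match: the cost is $\exp(\Theta(L^{1/3}))$, even for an arbitrary black-box algorithm.

The landscapes used here have many global minima and very steep costs, and $D$ is constant. It remains open whether the same bounds hold with polynomially bounded costs, and whether generation functions can be ranked on natural classes such as quadratic cost functions.
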